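# The Volume of the Relaxed Boolean Quadric Polytope by Dissection

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $n\ge 2$, let $Q_n$ be the standard linear relaxation of the boolean quadric polytope, in dimension $d:=\binom{n+1}{2}$. Ko, Lee and Steingrímsson proved that $Q_n$ has volume $2^{2n-d}n!/(2n)!$. We give a short, self-contained proof that counts no linear extensions and evaluates no integral. Its main step cuts a polytope into $n$ pieces and exchanges two coordinates in each, producing a whole copy or a half copy of a smaller polytope.

**1. Introduction.** Let $N:=\{1,2,\dots,n\}$, with $n\ge2$. A quadratic function of binary variables $x_i$ ($i\in N$) becomes linear when each product $x_ix_j$ is replaced by a new variable $y_{ij}$. For binary values, the equations $y_{ij}=x_ix_j$ are equivalent to

$$y_{ij}\le x_i,\qquad y_{ij}\le x_j,\qquad y_{ij}\ge0,\qquad x_i+x_j\le 1+y_{ij}\qquad \forall\, i<j\in N. \tag{1}$$

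The real solutions of (1) form a polytope $Q_n$ in dimension $d:=\binom{n+1}{2}$. It contains the *boolean quadric polytope*, which is the convex hull of the binary solutions (see Padberg (1989)). Lee and Morris (1994) proposed judging such relaxations by their volumes, and Ko, Lee and Steingrímsson (1992) proved that

$$\mathrm{vol}(Q_n)=2^{2n-d}\,n!/(2n)!\,. \tag{2}$$

Avis, Devroye and Deza (2026) use this formula in comparing relaxations of the cut polytope.

The proof of Ko, Lee and Steingrímsson has four stages. Switching maps reduce the problem to an order polytope. A theorem of Stanley (1986) converts its volume into a number of linear extensions. An insertion argument, which they credit to Stanley, counts the extensions in which the $x_i$ have a prescribed order. Finally, the resulting product of quotients of factorials is simplified. They also report H. Carlsson's observation that the volume of the order polytope can be found by inductive integration. Lee and Skipper (2020) extend the first two stages to arbitrary graphs. The same count of linear extensions has reappeared as the *construction number* of the complete graph (see Kainen (2023)). Weisstein records a solution of that counting problem by Tauraso, which we have not seen.

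Our proof has two steps. Proposition 1 is the known reduction to the order polytope. We prove it from the fact that $Q_n$ is a box once $x$ is fixed, as observed by Lee (2026, Lemma 2.1), who also folds the range of each $x_i$ in half. Proposition 2, which we have not found in the literature, replaces the other three stages. It imposes the inequalities of the order polytope one index at a time, and shows by exchanging coordinates that the $k$th index multiplies the volume by $2/(2n+1-k)$. We borrow the plan of a recurrence in $k$, with a factor $1/2$ supplied by symmetry, from Aomoto's (1987) proof of Selberg's integral. Here a dissection takes the place of his integration by parts.

**2. The Volume of $Q_n$.** Regard a point $(x,y)\in\mathbf R^d$ as a symmetric $n\times n$ matrix with diagonal entries $y_{ii}:=x_i$. Thus $y_{ij}$ and $y_{ji}$ name the same coordinate. Call row $i$ *good* if $y_{ij}\le x_i$ for all $j$. For $0\le k\le n$, let

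$$O_k:=\{(x,y)\in[0,1]^d\ :\ \text{rows } 1,\dots,k \text{ are good}\}.$$

Then $O_0$ is the unit cube, and $O_n$ is the order polytope mentioned above.

**Proposition 1.** $\mathrm{vol}(Q_n)=2^{n-d}\,\mathrm{vol}(O_n)$.

*Proof:* The inequalities (1) force $x\in[0,1]^n$, since $0\le y_{ij}\le x_i\le 1+y_{ij}-x_j\le1$ for $j\neq i$. For fixed $x\in[0,1]^n$, they confine each of the $d-n$ coordinates $y_{ij}$ ($i<j$), independently, to an interval of length

$$\min(x_i,x_j)-\max(0,\,x_i+x_j-1)=\min(x_i,\,x_j,\,1-x_i,\,1-x_j)=\tfrac12\min(u_i,u_j),$$

where $u_i:=2\min(x_i,1-x_i)$. The map $x_i\mapsto u_i$ preserves Lebesgue measure on $[0,1]$, because it takes each half of the interval onto the whole with slope $\pm2$. Hence

$$\mathrm{vol}(Q_n)=2^{n-d}\int_{[0,1]^n}\ \prod_{i<j}\min(u_i,u_j)\,du .$$

The integral is $\mathrm{vol}(O_n)$, since the points of $O_n$ with diagonal $u$ form the box $0\le y_{ij}\le\min(u_i,u_j)$. ∎

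**Proposition 2.** *For $1\le k\le n$,*

$$\mathrm{vol}(O_{k-1})=\frac{2n+1-k}{2}\,\mathrm{vol}(O_k).$$

*Proof:* For $j\in N$, let $A_j$ be the part of $O_{k-1}$ on which $y_{kj}$ is a largest entry of row $k$. These $n$ pieces cover $O_{k-1}$ and overlap only in hyperplanes.

Let $B_j$ be the image of $A_j$ under the exchange of the coordinates $y_{kj}$ and $x_k$ (the identity if $j=k$). The exchange preserves volume and the unit cube, and it affects only rows $j$ and $k$. It turns the condition "$y_{kj}$ is largest in row $k$" into "row $k$ is good".

If $j\ge k$, then rows $1,\dots,k-1$ are unaffected, so $B_j=O_k$.

If $j<k$, then exactly one of the inequalities making rows $1,\dots,k-1$ good is affected: $y_{jk}\le x_j$ becomes $x_k\le x_j$. The old inequality still holds on $B_j$, because $y_{jk}\le x_k\le x_j$ there. So

$$B_j=O_k\cap\{x_k\le x_j\}.$$

This set has half the volume of $O_k$, because interchanging the indices $j$ and $k$ permutes the coordinates, maps $O_k$ onto itself, and exchanges $x_j$ with $x_k$.

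Thus the pieces give $n-k+1$ whole copies and $k-1$ half copies of $O_k$, which is $(2n+1-k)/2$ copies in all. ∎

**Theorem 3** (Ko, Lee and Steingrímsson). *For every $n\ge2$, $\mathrm{vol}(Q_n)=2^{2n-d}\,n!/(2n)!$. Equivalently, $\mathrm{vol}(2Q_n)=2^{2n}\,n!/(2n)!$.*

*Proof:* Since $\mathrm{vol}(O_0)=1$, Propositions 1 and 2 give

$$\mathrm{vol}(Q_n)=2^{n-d}\cdot\frac{2}{2n}\cdot\frac{2}{2n-1}\cdots\frac{2}{n+1}=\frac{2^{2n-d}\,n!}{(2n)!}\,.\qquad ∎$$

We close with two remarks. First, the shortest route we know from the earlier ideas is to follow Proposition 1 by direct integration, in the spirit of Carlsson's observation. One splits the cube into $n!$ regions according to the order of the $u_i$ and evaluates an $n$-fold nested integral while tracking the accumulated exponents. One then simplifies $n!/\prod_{k=1}^n\bigl(kn-\binom k2\bigr)$, which is the product that the insertion argument also reaches. Proposition 2 needs none of these steps. It explains each of the factors $2n,\,2n-1,\dots,n+1$ directly, as a number of half copies.

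Second, the proof of Proposition 2 only compares and permutes coordinates. It therefore applies unchanged, with cardinality in place of volume, to the $d!$ points whose coordinates are $1,2,\dots,d$ in some order. Exactly $d!\,2^k(2n-k)!/(2n)!$ of these have rows $1,\dots,k$ good. The case $k=n$ recovers the count of linear extensions in Theorem 4 of Ko, Lee and Steingrímsson (1992).
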